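# Mosaic Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we join local Gaussian process (GP) experts, each with its own kernel, into one $r$ times continuously differentiable GP on a tessellation in $\mathbb R^d$, for every $r$ and $d$. Experts communicate only through shared faces, and are independent given their boundary conditions. The string GP theorem of Kom Samo and Roberts (2016) is the case $d=r=1$. Firstly, we give a construction with finite-dimensional messages, valid on every triangulation for all non-degenerate kernels. Secondly, for Sobolev kernels, which include the Matérn family, and for squared exponential kernels, we show that each expert can be conditioned on the complete traces generated by its neighbours. Finally, we determine exactly how many derivatives must be exchanged for this second construction to succeed on all triangulations. For smooth kernels the number must double with each codimension. In particular, exchanging values and gradients, which suffices on the line, fails in the plane.

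## 1. Introduction

A natural prior for a function whose behaviour varies across its domain is obtained by splitting the domain into cells and assigning a GP to each. If the local GPs are independent, the function jumps between cells. Kom Samo and Roberts (2016, Theorem 2) removed this defect on an interval. In their *string GP*, each local expert is conditioned on the value and slope at which the previous expert finished. The result is continuously differentiable in mean square, and its pieces are independent conditional GPs given the boundary conditions. For multivariate inputs they combine univariate string GPs through a link function, so multivariate cells do not receive freely chosen kernels.

The obstacle in higher dimensions appears at corners. A triangle may receive values and gradients along two edges from two different neighbours. Each edge then determines the mixed second derivative at the common vertex, and the two determinations need not agree. Even when all such derivatives agree, one must prove that the data on several faces are jointly attainable under the kernel of the receiving expert.

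We make three contributions.

- Theorem 2 extends the string GP theorem to every dimension and order of smoothness, with finite-dimensional messages and weaker regularity assumptions.
- Theorem 4 constructs a process in which boundary data are not confined to a finite-dimensional space. Each expert is its own GP, conditioned on the complete traces it receives.
- Theorem 5 shows that the condition on the number of exchanged derivatives in Theorem 4 is necessary, for every Sobolev order, critical orders included.

Section 2 reviews earlier work. Section 3 contains the constructions, Section 4 compares them with string GPs, and Section 5 discusses what remains open. Proofs are in the appendices.

## 2. Related Work

### 2.1 Smoothness Through Boundary Conditions

Kim et al. (2005) and Gramacy and Lee (2008) place independent GPs on the cells of a partition. Reece et al. (2015) link kernels through values and derivatives at finitely many boundary locations, a construction close to string GPs. Park and Apley (2018) impose continuity through finitely many pseudo-observations. When $d\ge2$, such constraints do not in general give continuity along a whole interface. A single GP can be constrained along a whole boundary (Ding et al., 2025; Padilla-Segarra et al., 2025), but there the data are prescribed, whereas ours are generated by other experts.

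### 2.2 Global Constructions

Nearest-neighbour and meshed GPs (Datta et al., 2016; Peruzzi et al., 2022) are valid processes defined through directed graphs. Gonçalves et al. (2026) show that nearest-neighbour GP paths are highly irregular. They propose a process that is continuous within cells, but it still jumps between them. Stochastic partial differential equation models (Lindgren et al., 2011) now allow smoothness to vary between regions (Ruzayqat et al., 2026). They specify a global operator rather than a conditional kernel for each cell.

### 2.3 Finite Elements and Trace Theorems

Hu et al. (2024a) constructed $\mathcal C^r$ finite elements in every dimension, with continuity orders that double with codimension. Hu et al. (2024b) proved that doubling is necessary for piecewise polynomials to be extendable from cell to cell. The doubling rule, its combinatorial use, and the configuration of simplices in Appendix E come from this work.

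Traces of Sobolev functions on polygons and polyhedra are studied by Grisvard (1985), Bernardi et al. (2007) and Parker and Süli (2023, 2024). For $d\le3$ our Sobolev extension result overlaps with that literature. Pingali and Varolin (2014) study extension from singular hypersurfaces in the Fock space, which underlies the squared exponential kernel.

### 2.4 Our Approach

We reduce the existence of the glued process to an extension problem. For finite messages the problem is polynomial, and Theorem 2 is a short consequence of finite element theory. For complete messages it must be solved in the reproducing kernel Hilbert space (RKHS) of the receiving expert, with no loss of regularity. This is the main technical work of the paper. We know of no earlier result that glues multivariate experts sequentially, smoothly along entire interfaces, and with their exact conditional laws.

## 3. Construction of Mosaic Gaussian Processes

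Fix integers $d\ge1$ and $r\ge0$. A *tessellation* of $D\subset\mathbb R^d$ is a list $T_1,\dots,T_K$ of compact convex $d$-dimensional polytopes, called cells, with union $D$. Two cells are disjoint or meet in a common face, and each vertex of a cell lies on exactly $d$ of its facets. Examples are triangulations, rectangular grids, and Voronoi tessellations of a box in general position. Faces are always proper and non-empty. A face of $T_j$ is *incoming* if it lies in some $T_i$ with $i<j$.

A function is $\mathcal C^r$ on $D$ if it is $\mathcal C^r$ up to the boundary of each cell and its derivatives of order at most $r$ agree wherever cells meet. It is then $\mathcal C^r$ in the usual sense in the interior of $D$. A function is **$n$-flat** on a set if its derivatives of order at most $n$ vanish there. This is no condition when $n<0$, and it refers to traces for Sobolev functions.

Expert $j$ is a process $X_j\sim\mathcal{GP}(0,k_j)$ on $T_j$ that is $\mathcal C^r$ in $L^2$, with RKHS $H_j$. We write $P_N$ for the orthogonal projection onto $N$, and $\delta_x$ for evaluation at $x$. A centred GP $Y$ is **dominated** by $k$ if $Ck-\operatorname{cov}(Y)$ is positive semi-definite for some $C$. We shall use the following standard facts.

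**Proposition 1 (Dominated and conditional GPs)** *Let $X\sim\mathcal{GP}(0,k)$ be $\mathcal C^r$ in $L^2$ on a cell, with RKHS $H$.*

*(A) A centred GP $Y$ is dominated by $k$ if and only if $\delta_x\mapsto Y(x)$ extends to a bounded linear map $L\mapsto LY$ from $H^*$ to $L^2$. A bounded operator $S$ then acts on $Y$ by $(SY)(x)=(\delta_x\circ S)Y$.*

*(B) Such a $Y$ is $\mathcal C^r$ in $L^2$, and has a version with $\mathcal C^r$ paths if $X$ does.*

*(C) Let $N$ be the common null space of a family $\mathcal L\subset H^*$. Then $P_NX$ is independent of $(LX)_{L\in\mathcal L}$. Moreover, the values of $(I-P_N)Y$ are $L^2$ limits of linear combinations of $(LY)_{L\in\mathcal L}$, with coefficients that do not depend on $Y$.*

**Proof** See Appendix A. ∎

Thus $(I-P_N)Y$ is the kriging predictor of the kernel $k$ applied to the data $(LY)_{L\in\mathcal L}$. The GP *conditioned on these data* is this predictor plus an independent copy of $P_NX$. When the data are those of an element of $H$, the predictor is their interpolant of least norm.

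### 3.1 Mosaic GPs with Finite Messages

In this subsection the cells are simplices, $\rho_c=2^{c-1}r$ for $1\le c\le d$, and $p\ge2^dr+1$. Let $\mathcal P_p$ be the polynomials of degree at most $p$. Two polynomials *agree* on a face of codimension $c$ if their difference is $\rho_c$-flat there. Let $\mathcal S_j$ be $\mathcal P_p$ modulo agreement on all faces of $T_j$.

Fix a smooth function $\chi$ with no zero on $D$. We call $k_j$ **non-degenerate** if, for each $q\in\mathcal P_p$, some $f\in H_j$ makes $f-\chi q$ $r$-flat on $\partial T_j$. Let $R_jq$ be the $f$ of least norm. This defines a linear map $R_j:\mathcal S_j\to H_j$.

The assumption is mild. Suppose the kernels are stationary, with spectral densities bounded below near the origin. Take $\chi(x)=\chi_0(\varepsilon x)$, where $\chi_0$ is a real Schwartz function with compactly supported Fourier transform and $\chi_0(0)=1$. For small $\varepsilon$, $\chi$ is positive on $D$. Every $\chi q$ then has a bounded Fourier transform supported near the origin, and so lies in every $H_j$. This covers any combination of squared exponential, rational quadratic, spectral mixture and Matérn ($\nu>r$) kernels.

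We allow mean functions $m_j\in\mathcal C^r(T_j)$ such that $m_j-\chi q_j$ is $r$-flat on $\partial T_j$ for some $q_j\in\mathcal P_p$. Let $\gamma_j$ be the Gaussian law on $\mathcal S_j$ with density proportional to
$$\exp\left(-\tfrac12\|R_j(q-q_j)\|_{H_j}^2\right).\tag{1}$$
If $R_j$ is not injective, we add to the squared norm any quadratic form in $q-q_j$ that makes it positive definite.

**Theorem 2 (Finite mosaic Gaussian process)** *Let $T_1,\dots,T_K$ be a triangulation, in any order, and let the kernels be non-degenerate.*

*(A) There exist random vectors $\xi_j\in\mathcal S_j$ and a process $Z$ on $D$, all jointly Gaussian, with the following properties.*

*1) Given $\xi_1,\dots,\xi_{j-1}$, the elements of $\mathcal S_j$ that agree with each earlier $\xi_i$ on the common faces of $T_i$ and $T_j$ form a non-empty affine space. The law of $\xi_j$ is $\gamma_j$ conditioned on this space.*

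*2) Given $\xi_1,\dots,\xi_K$, the restrictions $Z|_{T_j}$ are independent. The $j$-th is $\mathcal{GP}(m_j,k_j)$ conditioned to have the same derivatives of order at most $r$ as $\chi\xi_j$ on the whole of $\partial T_j$.*

*(B) $Z$ is $\mathcal C^r$ on $D$ in $L^2$. It has a version with $\mathcal C^r$ paths if every $X_j$ does.*

**Proof** See Appendix C. ∎

Each $\xi_j$ has dimension at most $\binom{p+d}{d}$. For fixed $d$ and $p$, sampling all boundary conditions therefore takes $\mathcal O(K)$ operations once the forms (1) are known.

### 3.2 Mosaic GPs with Complete Messages

Theorem 2 confines boundary data to a finite-dimensional space. When $d\ge2$, even the first expert then loses its unconditional law in general. We now remove this restriction for two classes of kernels.

- A kernel has **order** $s\in(r+d/2,\infty)$ if its RKHS is $H^s(T_j)$, the space of restrictions of $H^s(\mathbb R^d)$, up to equivalence of norms. Stationarity is not required. A Matérn kernel of smoothness $\nu$, with any linear anisotropy, has order $\nu+d/2$.
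- The kernels of **order $\infty$** are the squared exponential kernels, that is, the positive multiples of $\exp(-\frac12(x-y)^T\Theta(x-y))$ with $\Theta$ positive definite.

We list the cells so that their orders satisfy $s_1\ge\dots\ge s_K$. Let $r=\rho_1\le\dots\le\rho_d$ be arbitrary integers. On a face of codimension $c$ we exchange the derivatives of order at most $\rho_c$, as far as their traces exist. The effective order is thus
$$\rho_c(s)=\min\{\rho_c,\ \lceil s-c/2\rceil-1\}\ge r,\qquad \rho_c(\infty)=\rho_c .$$
The **$j$-message** of $f$ on such a face $F$ is the family
$$\int_F\varphi\,\partial^\alpha f,\qquad \varphi\in\mathcal C(F),\quad|\alpha|\le\rho_c(s_j),$$
where the integral is a point value if $F$ is a vertex. These functionals are bounded on $H_i$ whenever $i\le j$ and $F$ is a face of $T_i$. Let $N_j\subset H_j$ consist of the functions whose $j$-message vanishes on all incoming faces of $T_j$.

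**Definition 3 (Complete mosaic GP)** *A complete mosaic GP is a centred, jointly Gaussian family of processes $Z_j$ on $T_j$ such that, for every $j$:*

*1) $Z_j$ is dominated by $k_j$;*

*2) for $i<j$, $Z_i$ and $Z_j$ have the same $j$-message on each common face;*

*3) $P_{N_j}Z_j$ has the law of $P_{N_j}X_j$ and is independent of $(Z_1,\dots,Z_{j-1})$.*

By Proposition 1, condition 1) makes kriging well defined. Conditions 2) and 3) say that $Z_j$ is expert $j$ conditioned on its incoming messages. In particular $Z_1\sim\mathcal{GP}(0,k_1)$. Existence is governed by the condition
$$\rho_c(s)\ \ge\ \min\{2\rho_{c-1}(s),\ \lfloor s-c/2\rfloor\},\qquad 2\le c\le d,\tag{2}$$
which reads $\rho_c\ge2\rho_{c-1}$ when $s=\infty$.

**Theorem 4 (Complete mosaic Gaussian process)** *Suppose that each of $s_1\ge\dots\ge s_K$ satisfies (2). Suppose also that the cells of order $\infty$, if any, are simplices, and that $\Theta_j-\Theta_i$ is positive semi-definite for any two such cells $i<j$.*

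*(A) A complete mosaic GP exists and is unique in law. Given the $j$-messages of $Z_j$ on all faces of $T_j$, for all $j$, the pieces are independent. The $j$-th is $\mathcal{GP}(0,k_j)$ conditioned on its own boundary messages.*

*(B) The pieces form a process $Z$ that is $\mathcal C^r$ on $D$ in $L^2$ and has a version with $\mathcal C^r$ paths.*

*(C) The RKHS of $Z$ consists of all $(f_j)\in\bigoplus_jH_j$ with matching messages, with squared norm $\sum_j\|P_{N_j}f_j\|_{H_j}^2$. If all experts have the same order, and the same $\Theta$ when that order is infinite, then $k_j$ and $\operatorname{cov}(Z_j)$ dominate each other.*

**Proof** See Appendix D. ∎

For Sobolev and isotropic squared exponential kernels, the ordering assumptions can always be met by relabelling the cells.

### 3.3 Pathwise Regularity

The pathwise claims in both theorems follow from one argument. After centring, each piece is dominated by its kernel, so it has $\mathcal C^r$ paths by Proposition 1(B). At each point, pathwise and $L^2$ derivatives coincide almost surely. The derivatives of neighbouring pieces therefore agree almost surely on a countable dense subset of their common face, and by continuity on all of it.

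In Theorem 4 the experts themselves have $\mathcal C^r$ paths. Indeed, a kernel of finite order is dominated by a Matérn kernel with $\nu>r$, and both these and squared exponential kernels generate $\mathcal C^r$ paths (Da Costa et al., 2023).

### 3.4 Choice of Message Orders

Condition (2) cannot be weakened.

**Theorem 5 (Necessity of the message orders)**

*(A) If $s\in(r+d/2,\infty]$ violates (2), there is a triangulation on which no complete mosaic GP exists, whichever kernels of order $s$ are used.*

*(B) Let $d=2$, $(\rho_1,\rho_2)=(1,1)$ and $3\le s<\infty$. If a triangulation has an interior vertex whose edges do not lie on two lines, then no complete mosaic GP with kernels of order $s$ exists, for any ordering of the triangles.*

**Proof** See Appendix E. ∎

### 3.5 Illustration

Consider Matérn experts of common smoothness $\nu>1$ in the plane, with $r=1$. Exchanging only values and gradients succeeds on every tessellation if and only if $\nu<2$. It thus works for Matérn 3/2 and fails for Matérn 5/2. Adding the Hessian at vertices, where it exists, succeeds on every tessellation if and only if $\nu\ne2$.

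In dimension $d$, the choice $\rho_c=2^{c-1}r$ satisfies (2) for squared exponential kernels, for every $\nu>2^{d-1}r$, and for every $\nu>r$ with $2\nu\notin\mathbb Z$.

## 4. Comparison with the String GP Paradigm

### 4.1 String GPs are Mosaic GPs

Take $d=r=1$ and $\chi=1$ in Theorem 2, and list the intervals from left to right. By Hermite interpolation, $\mathcal S_j$ is the space of values and slopes $y\in\mathbb R^4$ at the two ends of $T_j$, and every $\mathcal C^1$ mean is allowed. Non-degeneracy says that their covariance matrix $\Sigma_j$ is invertible, as Kom Samo and Roberts require. Since $\|R_jy\|^2=y^T\Sigma_j^{-1}y$, the law $\gamma_j$ is the expert's own law for these four numbers.

Properties 1) and 2) are then those of their Theorem 2. Their $\mathcal C^3$ assumption on the kernels is replaced by mean square continuous differentiability. This admits the Matérn 3/2 kernel, which is not $\mathcal C^3$.

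### 4.2 Mosaic GPs and Membrane GPs

A membrane GP has the form $\phi(z^1_{x_1},\dots,z^d_{x_d})$. With the additive link, under which it is Gaussian, its paths have no interaction between coordinates. By Theorem 4(C), the RKHS of a complete mosaic GP with Sobolev experts contains every smooth function on $D$. Each cell also has its own variance, anisotropy and smoothness.

## 5. Discussion

Sequential conditioning of local experts yields globally smooth priors in every dimension, provided that enough derivatives are exchanged on lower-dimensional faces. Condition (2) says exactly how many.

### 5.1 Limitations

Our results concern existence, structure and regularity. We do not claim linear-time posterior inference, since for $d\ge2$ the conditional kernels rarely have closed forms. The domination constants in Theorem 4 may depend on the tessellation.

Some ordering assumption in Theorem 4 is unavoidable. If $d\ge2$ and the first two cells share a facet $F$, matching values and domination force $H^{s_1-1/2}(F)\subset H^{s_2-1/2}(F)$, and hence $s_1\ge s_2$.

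### 5.2 Extensions

Rational quadratic kernels are covered by Theorem 2 but not by Theorem 4. Treating them would require an analogue of Proposition 6 below for their RKHS, which we have not proved.

## Appendix A. Proof of Proposition 1

(A) Domination says that $\operatorname{Var}\sum a_iY(x_i)\le C\|\sum a_i\delta_{x_i}\|^2$, and such sums are dense in $H^*$.

(B) The map $L\mapsto LX$ is an isometry, so $x\mapsto\delta_x$ is $\mathcal C^r$ with values in $H^*$. Composing with the map in (A) gives the first claim. Now let $Y'$ be an independent centred GP with covariance $Ck-\operatorname{cov}(Y)$. Both $Y+Y'$ and $Y-Y'$ have the law of $\sqrt C X$, so both have $\mathcal C^r$ versions if $X$ does. Their average is $Y$.

(C) The functional $\delta_x\circ P_N$ is orthogonal to $\mathcal L$. The functional $\delta_x\circ(I-P_N)$ vanishes on $N$, so it lies in the closed span of $\mathcal L$. ∎

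## Appendix B. Extension from Faces

In this section we prove the result on which both constructions rest.

**Proposition 6 (Extension of compatible messages)** *Let $T$ be a cell and $\mathcal F$ a family of its faces, closed under taking subfaces. Consider one of three cases:*

*(a) $T$ is a simplex, $\rho_c\ge2\rho_{c-1}$ for all $c\ge2$, and $\mathcal H=\mathcal P_p$ with $p>2\rho_d$;*

*(b) $T$ and $\rho$ are as in (a), and $\mathcal H$ is the RKHS on $\mathbb R^d$ of a squared exponential kernel;*

*(c) $\mathcal H=H^s(\mathbb R^d)$, where $s>r+d/2$ satisfies (2).*

*On a face of codimension $c$, let "flat" mean $\rho_c$-flat in (a) and (b), and $\rho_c(s)$-flat in (c). Let $g_F\in\mathcal H$, $F\in\mathcal F$, be such that $g_F-g_G$ is flat on $G$ whenever $G\subset F$. Then there is $g\in\mathcal H$ such that $g-g_F$ is flat on $F$ for every $F\in\mathcal F$.*

Case (a) is known (Hu et al., 2024a,b). We include it because it shares its proof with (b).

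For a multi-index $\beta$ write $|\beta_A|=\sum_{i\in A}\beta_i$. A set $A$ with $1\le|A|\le d$ **sees** $\beta$ if $|\beta_A|\le\rho_{|A|}$. If $A$ and $B$ both see $\beta$, then
$$|\beta_{A\cup B}|\le2\rho_{\max(|A|,|B|)}.\tag{3}$$
Under doubling, it follows that $A\cup B$ sees $\beta$ whenever $|A\cup B|\le d$. Indeed, $A\cup B$ either equals one of the two sets or is larger than both.

### B.1 Proof of Proposition 6 (a) and (b)

Let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates of $T$. Its faces are $F_A=\{x\in T:\lambda_i(x)=0,\ i\in A\}$ with $1\le|A|\le d$. We use the following splitting property.

> (S) If $h\in\mathcal H$ is flat on every face $F_B$ with $B\supsetneq A$, then $h$ is a finite sum of terms $\lambda^\beta h_\beta\in\mathcal H$, where $h_\beta$ is smooth, $|\beta|>2\rho_d$, and no $B\supsetneq A$ sees $\beta$.

**Step 1: (S) implies the proposition.** Start with $g=0$ and treat the faces of $\mathcal F$ in order of decreasing $|A|$. When we reach $F_A$, all its subfaces have been treated, so (S) applies to $h=g_{F_A}-g$. Let $h'$ be the sum of the terms whose $\beta$ is seen by $A$. Then $h-h'$ is flat on $F_A$.

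Let $F_B$ be a face treated earlier, so that $A\cup B\supsetneq A$. Suppose $B$ sees some $\beta$ occurring in $h'$. If $|A\cup B|\le d$, then $A\cup B$ sees $\beta$. Otherwise (3) gives $|\beta|\le2\rho_d$. Both contradict (S). Hence $h'$ is flat on $F_B$, and replacing $g$ by $g+h'$ settles $F_A$ without disturbing earlier faces.

**Step 2: (S) in case (a).** Expand $h=\sum_{|\beta|=p}h_\beta\lambda^\beta$ in the Bernstein basis. The polynomial $h$ is $n$-flat on $F_B$ if and only if $h_\beta=0$ whenever $|\beta_B|\le n$ (Hu et al., 2024b, Lemma 3.1). This gives (S).

**Step 3: (S) in case (b).** After a linear change of variables, $\Theta$ is the identity. Then $\mathcal H$ consists of the functions $e^{-|x|^2/2}f(x)$, where $f$ is entire, real on $\mathbb R^d$, and $\int_{\mathbb C^d}|f|^2e^{-|z|^2}<\infty$ (Steinwart et al., 2006). The Gaussian factor does not affect flatness, so we drop it. We may also allow complex $f$ and take the real part on $\mathbb R^d$ at the end.

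Let $E_A=\{z\in\mathbb C^d:\lambda_i(z)=0,\ i\in A\}$, which is empty when $A=\{0,\dots,d\}$. By analyticity, flatness on $F_A$ implies flatness on $E_A$. For a non-empty $E=E_J$ and $\gamma\in\mathbb N^{d+1}$, let $\mathcal O(E,\gamma)$ be the space of holomorphic functions on $E$ with
$$\int_E|f|^2w_\gamma^2\,e^{-|z|^2}<\infty,\qquad w_\gamma=\prod_i(1+|\lambda_i|)^{\gamma_i}.$$
When $E$ is a point, this space is $\mathbb C$.

**Lemma 7** *Let $E=E_J\neq\emptyset$, let $I=\{0,\dots,d\}\setminus J$, and let $(n_A)_{A\subset I}$ be integers. Suppose $f\in\mathcal O(E,\gamma)$ is $n_A$-flat on $E\cap E_A$ for every $A\subset I$. Then $f$ is a finite sum $\sum\lambda^\beta f_\beta$, where $\beta\in\mathbb N^I$, $f_\beta\in\mathcal O(E,\gamma+\beta)$, and $|\beta_A|>n_A$ for all $A\subset I$.*

**Proof** Suppose $\dim E\ge1$, take $i\in I$, and put $E'=E\cap\{\lambda_i=0\}$. We first establish two facts.

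(i) Restriction maps $\mathcal O(E,\gamma)$ onto $\mathcal O(E',\gamma)$.

(ii) If $f\in\mathcal O(E,\gamma)$ vanishes on $E'$, then $f/\lambda_i\in\mathcal O(E,\gamma+e_i)$.

Write $z=z'+te$, with $z'\in E'$, $t\in\mathbb C$, and $e$ a unit normal to $E'$ in $E$. Then $\lambda_i$ is a non-zero multiple of $t$, and $|z|^2=|z'|^2+|t|^2+2\operatorname{Re}(bt)$ for a constant $b$. The ratio $w_\gamma(z)/w_\gamma(z')$ and its inverse are at most $C(1+|t|)^{|\gamma|}$.

The sub-mean value inequality on $|t|\le1$ shows that restriction maps into $\mathcal O(E',\gamma)$. Extending a function so that it is constant in $t$ shows that the map is onto. For (ii), we have $1+|\lambda_i|\le C|\lambda_i|$ when $|t|\ge1$. When $|t|\le1$, Cauchy's formula bounds $|f/\lambda_i|^2$ by $C\int_{2\le|\tau|\le3}|f(z'+\tau e)|^2$.

We now argue by induction on $\dim E$ and, for fixed $E$, on $\sum_A\max(n_A+1,0)$. There are three immediate cases. If $n_\emptyset\ge0$, then $f=0$. If all $n_A$ are negative, take $\beta=0$. If $n_\emptyset<0$ and $E$ is a point, then $I=\{i\}$ and $\lambda_i=1$, so $f=\lambda_i^nf$ with $n$ as large as we wish.

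Otherwise choose $i$ in a set $A$ with $n_A\ge0$. For $A\subset I\setminus\{i\}$, the restriction $f|_{E'}$ is $\max(n_A,n_{A\cup\{i\}})$-flat on $E'\cap E_A$. Decompose it by induction, and extend each coefficient to $E$ by (i). This produces terms $\lambda^\beta f_\beta$ of the required form, with $\beta_i=0$. Each lies in $\mathcal O(E,\gamma)$ and satisfies the same flatness conditions as $f$.

Subtracting these terms from $f$ leaves a function vanishing on $E'$. By (ii) it equals $\lambda_i\tilde f$ with $\tilde f\in\mathcal O(E,\gamma+e_i)$. If $i\in A$, then $\tilde f$ is $(n_A-1)$-flat on $E\cap E_A$. If $i\notin A$, it is $n_A$-flat there, because $\lambda_i\neq0$ on a dense subset of $E\cap E_A$. The induction quantity has decreased. Decomposing $\tilde f$ and multiplying by $\lambda_i$ completes the proof. ∎

To obtain (S), apply the lemma with $E=\mathbb C^d$ and $\gamma=0$. Take $n_B=\rho_{|B|}$ for $A\subsetneq B\subsetneq I$, take $n_I=2\rho_d$, and set all other $n_B$ to $-1$. The hypothesis for $B=I$ is vacuous, since $E_I$ is empty.

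### B.2 Proof of Proposition 6 (c)

We solve the problem approximately at each dyadic scale and sum the corrections.

**Step 1: Reduction to doubling orders.** We claim that, without changing the numbers $\sigma_c=\rho_c(s)$, we may assume
$$\rho_c\ge2\rho_{c-1}\quad\text{and}\quad s-c/2\notin\{0,\dots,\rho_c\},\qquad 2\le c\le d.\tag{4}$$
If $\sigma_c\ge2\sigma_{c-1}$ for all $c$, replace $\rho$ by $\sigma$. Otherwise let $c_0$ be the first index at which this fails. By (2), $\sigma_{c_0}\ge\lfloor s-c_0/2\rfloor$. As $\rho$ is non-decreasing, $\sigma_c=\lceil s-c/2\rceil-1$ for all $c\ge c_0$.

For $c>c_0$ this gives $\sigma_{c-1}\ge\lfloor s-c/2\rfloor$, so (2) yields $\sigma_c\ge\lfloor s-c/2\rfloor$ again. Hence $s-c/2$ is not an integer for any $c\ge c_0$. Redefine $\rho_c=\sigma_c$ for $c<c_0$, and recursively $\rho_c=2\rho_{c-1}$ for $c\ge c_0$. The latter values exceed $\sigma_{c_0}$, so the effective orders are unchanged, and (4) holds.

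**Step 2: Reduction to an orthant.** For a vertex $v$ of $T$, let $U_v$ be the open set on which the inequalities of all facets not containing $v$ hold strictly. These sets cover $T$, and $U_v$ meets only faces containing $v$. In suitable affine coordinates, $T$ coincides in $U_v$ with $Q=[0,\infty)^d$. Its faces there coincide with $Q_A=\{x\in Q:x_i=0,\ i\in A\}$, for $\emptyset\ne A\subset\{1,\dots,d\}$.

Choose $\psi_v,\psi_v'\in\mathcal C_c^\infty(U_v)$ with $\sum_v\psi_v=1$ near $T$ and $\psi_v'=1$ on the support of $\psi_v$. Multiplication by a smooth function preserves flatness, so the data $\psi_vg_F$, $F\ni v$, are compatible on $Q$. If $u_v$ solves the problem on $Q$ for these data, then $\sum_v\psi_v'u_v$ solves it on $T$.

We may therefore work on $Q$, with data $(g_A)_{A\in\mathcal A}$, where $\mathcal A$ is closed under taking supersets.

**Step 3: Gluing at one scale.** Fix an integer $m>s+\rho_d$. Let $\mathcal W$ be the Hilbert tensor product of $d$ copies of $H^m(0,\infty)$. For $n\ge0$ and $f\in\mathcal W$ put
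$$\|f\|_n^2=\sum_{\gamma\in\{0,\dots,m\}^d}2^{-2n|\gamma|}\|\partial^\gamma f\|^2_{L^2(Q)},$$
$$|f|_{A,n}^2=\sum_{\substack{\alpha\in\mathbb N^A\\|\alpha|\le\rho_{|A|}}}\ \sum_{\gamma\in\{0,\dots,m\}^{A^c}}2^{-n(2|\alpha|+2|\gamma|+|A|)}\|\partial^\gamma\partial^\alpha f\|^2_{L^2(Q_A)}.$$
We construct linear maps $\Gamma_n:\mathcal W^{\mathcal A}\to\mathcal W$ such that, with $C$ independent of $n$,
$$\|\Gamma_nh\|_n\le C\sum_{A\in\mathcal A}|h_A|_{A,n},\qquad|\Gamma_nh-h_A|_{A,n}\le C\sum_{B\supsetneq A}|h_B-h_A|_{B,n}.\tag{5}$$
The level-$n$ norm and seminorms of $f(2^n\cdot)$ are $2^{-nd/2}$ times the level-$0$ ones of $f$. It thus suffices to treat $n=0$.

For $0\le a\le\rho_d$, let $\phi_a$ be smooth, compactly supported, and equal to $x^a/a!$ near $0$. On $H^m(0,\infty)$ define $\pi_af=f^{(a)}(0)\phi_a$ and $\pi_\infty=I-\sum_{a\le\rho_d}\pi_a$. For $\beta\in\{0,\dots,\rho_d,\infty\}^d$ let $\pi^\beta=\bigotimes_i\pi_{\beta_i}$. These operators are bounded on $\mathcal W$ and sum to the identity. They have two further properties.

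- If $A$ does not see $\beta$, then $|\pi^\beta f|_{A,0}=0$. Indeed, for the $\alpha$ in the seminorm, $\partial^\alpha\pi^\beta f$ vanishes on $Q_A$ unless $\alpha=\beta_A$.
- If $A$ sees $\beta$, then $\|\pi^\beta f\|_0\le C|f|_{A,0}$. Indeed, $\pi^\beta f$ is the tensor product of the $\phi_{\beta_i}$, $i\in A$, with a bounded operator applied to $\partial^{\beta_A}f|_{Q_A}$.

By (3) and (4), if some member of $\mathcal A$ sees $\beta$, there is a largest set $A(\beta)$ that sees $\beta$, and it belongs to $\mathcal A$. Summing over such $\beta$, define
$$\Gamma_0h=\sum_\beta\pi^\beta h_{A(\beta)}.$$
The second property gives the first bound in (5). Up to terms of zero $|\cdot|_{A,0}$-seminorm, $\Gamma_0h-h_A$ is the sum of $\pi^\beta(h_{A(\beta)}-h_A)$ over the $\beta$ seen by $A$. For these, $A(\beta)\supset A$, and the second bound follows.

**Step 4: Smoothed data are almost compatible.** Let $g_A=\sum_{l\ge0}\Delta_lg_A$ be a Littlewood–Paley decomposition, and put $g_A^n=\sum_{l\le n}\Delta_lg_A$. The sequence $\epsilon_l=2^{ls}\sum_A\|\Delta_lg_A\|_{L^2}$ is square summable. Bernstein's inequality gives
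$$\|\partial^\gamma\Delta_lg_A\|_{L^2(Q_B)}\le C_\gamma2^{l(|\gamma|+|B|/2-s)}\epsilon_l.\tag{6}$$
For a small $\theta\in(0,1]$ let $\eta_n=\sum_l2^{-\theta|n-l|}\epsilon_l$, which is also square summable. We claim that
$$|g_B^n-g_A^n|_{B,n}\le C2^{-ns}\eta_n,\qquad B\supsetneq A\in\mathcal A.\tag{7}$$

Fix $\alpha\in\mathbb N^B$ with $|\alpha|\le\rho_{|B|}$. Put $v_n=\partial^\alpha(g_B^n-g_A^n)|_{Q_B}$ and $t=s-|\alpha|-|B|/2$. Since $|B|\ge2$, (4) gives $t\neq0$. We take $\theta\le|t|$ for each of the finitely many values of $t$.

If $t>0$, compatibility says that the trace of $\partial^\alpha(g_B-g_A)$ on $Q_B$ vanishes. Then (6) gives $\|v_n\|\le C\sum_{l>n}2^{-lt}\epsilon_l$. If $t<0$, (6) directly gives $\|v_n\|\le C\sum_{l\le n}2^{-lt}\epsilon_l$. In both cases $\|v_n\|\le C2^{-nt}\eta_n$.

For an integer $M\ge\max(dm,s+1)$, the tangential derivatives satisfy
$$\|\nabla^Mv_n\|\le C\sum_{l\le n}2^{l(M-t)}\epsilon_l\le C2^{n(M-t)}\eta_n.$$
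On an orthant, $\|\partial^\gamma v\|\le C(\|v\|+\|\nabla^Mv\|)$ for $|\gamma|\le M$ (Adams and Fournier, 2003, Chapter 5). Rescaling this inequality by $2^n$ gives $\|\partial^\gamma v_n\|\le C2^{n(|\gamma|-t)}\eta_n$, and (7) follows.

**Step 5: Summation over scales.** Set $u_{-1}=0$, $g_A^{-1}=0$ and
$$u_n=u_{n-1}+\Gamma_n\big((g_A^n-u_{n-1})_{A\in\mathcal A}\big).$$
By (7) and the second bound in (5),
$$|u_n-g_A^n|_{A,n}\le C2^{-ns}\eta_n.\tag{8}$$
Since $|\cdot|_{A,n}\le|\cdot|_{A,n-1}$, the first bound in (5), together with (6) and (8), gives
$$\|u_n-u_{n-1}\|_n\le C\sum_A\big(|\Delta_ng_A|_{A,n}+|g_A^{n-1}-u_{n-1}|_{A,n}\big)\le C2^{-ns}\eta_n.$$

Extend each $u_n$ to $\mathbb R^d$ by Stein's extension operator, which is bounded on both $L^2$ and $H^m$. The sequence
$$2^{ns}\big(\|u_n-u_{n-1}\|_{L^2}+2^{-nm}\|u_n-u_{n-1}\|_{H^m}\big)$$
is then square summable. Since $H^s=(L^2,H^m)_{s/m,2}$, the $J$-method of real interpolation shows that $u_n$ converges in $H^s(\mathbb R^d)$ to some $u$ (Bergh and Löfström, 1976).

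Let $\alpha\in\mathbb N^A$ with $|\alpha|\le\rho_{|A|}(s)$, so that $t=s-|\alpha|-|A|/2>0$. By (8),
$$\|\partial^\alpha(u_n-g_A^n)\|_{L^2(Q_A)}\le C2^{-nt}\eta_n\to0.$$
This trace is continuous on $H^s$, so $\partial^\alpha(u-g_A)$ vanishes on $Q_A$. The remaining derivatives of order at most $\rho_{|A|}(s)$ are tangential derivatives of these. Hence $u-g_A$ is flat on $Q_A$. ∎

## Appendix C. Proof of Theorem 2

(A) Suppose $\xi_1,\dots,\xi_{j-1}$ agree on common faces. For each incoming face $F$ of $T_j$, choose an earlier cell $T_i\supset F$ and a polynomial $g_F$ representing $\xi_i$. These data are compatible, so Proposition 6(a) shows that the affine space in 1) is non-empty.

This space is the translate of a fixed subspace by a vector that depends linearly on the earlier $\xi_i$. Conditioning $\gamma_j$ on it therefore makes $\xi_j$ an affine function of them plus an independent Gaussian vector. By induction, $(\xi_j)$ exists and is jointly Gaussian.

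Let $M_j\subset H_j$ be the subspace of functions that are $r$-flat on $\partial T_j$. Take the $X_j$ independent of each other and of $(\xi_j)$, and set
$$Z|_{T_j}=m_j+R_j(\xi_j-q_j)+P_{M_j}X_j.$$
All these variables are jointly Gaussian, and 2) holds by Proposition 1(C).

(B) After centring, each piece is dominated by $k_j$, and so is $\mathcal C^r$ in $L^2$. Its derivatives of order at most $r$ on $\partial T_j$ are those of $\chi\xi_j$, and these agree between neighbours. Hence $Z$ is well defined and $\mathcal C^r$ on $D$ in $L^2$. The pathwise claim follows from Section 3.3. ∎

## Appendix D. Proof of Theorem 4

Let $V_j$ be the closed subspace of tuples $(f_1,\dots,f_j)\in H_1\oplus\dots\oplus H_j$ whose messages match as in Definition 3. We begin with a criterion that also serves for Theorem 5.

**Lemma 8** *A complete mosaic GP exists if and only if the restriction map $V_j\to V_{j-1}$ is onto for every $j\ge2$. It is then unique in law.*

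**Proof** Define
$$\Lambda_j:V_j\to N_1\oplus\dots\oplus N_j,\qquad\Lambda_jf=(P_{N_i}f_i)_{i\le j},$$
and write $\Lambda=\Lambda_K$. Each $\Lambda_j$ is bounded. It is injective, since $f_1=\dots=f_{i-1}=0$ forces $f_i\in N_i$.

Suppose the restriction maps are onto. An extension of a tuple in $V_{j-1}$ can be altered by any element of $N_j$, so by induction every $\Lambda_j$ is onto. By the open mapping theorem its inverse is bounded. Let $W=(P_{N_j}X_j)_j$, with independent $X_j$, and put $Z=\Lambda^{-1}W$. Conditions 1) and 2) of Definition 3 hold because $\Lambda^{-1}$ is bounded with range $V_K$. Condition 3) holds because $P_{N_j}Z_j=W_j$ and $(Z_i)_{i<j}=\Lambda_{j-1}^{-1}(W_i)_{i<j}$.

Conversely, let $Z$ be a complete mosaic GP. By 1) it defines a bounded map from $(\bigoplus_jH_j)^*$ to $L^2$. By 2) this map vanishes on the annihilator of $V_K$, so it is a bounded map on $V_K^*$. By 3), $\Lambda Z$ has the law of $W$. Hence, for $h\in\bigoplus_jN_j$,
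$$\|h\|^2=\operatorname{Var}\langle h,\Lambda Z\rangle\le C\|\Lambda^*h\|^2.$$
Thus $\Lambda$ is onto, and $Z=\Lambda^{-1}(\Lambda Z)$ is unique in law. Finally, any $f\in V_{j-1}$ is the restriction of $\Lambda^{-1}(\Lambda_{j-1}f,0,\dots,0)$, by injectivity of $\Lambda_{j-1}$. ∎

### D.1 Proof of Theorem 4 (A)

Let $\mathcal H_j$ be $H^{s_j}(\mathbb R^d)$, or the RKHS of $k_j$ on $\mathbb R^d$ if $s_j=\infty$. Then $H_j$ is the space of restrictions of $\mathcal H_j$ to $T_j$. Comparing spectral densities gives $\mathcal H_i\subset\mathcal H_j$ for $i<j$.

Let $f\in V_{j-1}$. For each incoming face $F$ of $T_j$, choose an earlier cell $T_i\supset F$ and an extension $g_F\in\mathcal H_i\subset\mathcal H_j$ of $f_i$. Earlier pieces match to orders at least $\rho_c(s_j)$, so these data are compatible. Proposition 6(b) or (c) provides $g\in\mathcal H_j$ with $(f,g|_{T_j})\in V_j$. Lemma 8 now gives existence and uniqueness.

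Let $O_j\subset N_j$ consist of the functions whose $j$-message vanishes on *all* faces of $T_j$. Then $O=\bigoplus_jO_j$ lies in $V_K$, and $\Lambda$ is the identity on $O$. If $L$ is any boundary message functional, $L\circ\Lambda^{-1}$ therefore vanishes on $O$. Hence the boundary messages of $Z$ are jointly independent of
$$P_OW=(P_{O_j}X_j)_j=(P_{O_j}Z_j)_j,$$
whose components are independent. By Proposition 1(C), $(I-P_{O_j})Z_j$ is the kriging predictor of $k_j$ applied to the boundary messages of $Z_j$. This is the stated conditional law.

### D.2 Proof of Theorem 4 (B) and (C)

Each piece is $\mathcal C^r$ in $L^2$ by Proposition 1(B). Since $\rho_c(s_j)\ge r$, matching messages and $L^2$ continuity show that derivatives of order at most $r$ agree at every common point. With Section 3.3, this proves (B).

The RKHS of $W$ is $\bigoplus_jN_j$, so that of $Z=\Lambda^{-1}W$ is $V_K$ with norm $\|\Lambda f\|$. If all the $\mathcal H_j$ coincide, every element of $H_j$ extends to a global function, whose restrictions form an element of $V_K$. The RKHS of $Z_j$ then equals $H_j$ as a set. Kernels with the same RKHS as a set dominate each other (Aronszajn, 1950). ∎

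## Appendix E. Proof of Theorem 5

We use the classical corner inequality (see Grisvard, 1985). For $w\in H^1(\mathbb R^2\times\mathbb R^n)$ and unit vectors $v_1,v_2\in\mathbb R^2$, the traces of $w$ satisfy
$$\int_{\mathbb R^n}\int_0^\infty|w(tv_1,y)-w(tv_2,y)|^2\,\frac{dt}{t}\,dy\le\pi\|\nabla w\|_{L^2}^2.\tag{9}$$
For smooth $w$ this is the Cauchy–Schwarz inequality on circular arcs. The general case follows by density and Fatou's lemma. By Lemma 8, it suffices in each part to find a tuple in some $V_{j-1}$ that has no extension to $V_j$.

### E.1 Proof of Theorem 5 (A)

Suppose (2) fails at $c$. Then $a=\rho_c(s)+1$ satisfies $a\le s-c/2$, and $a=a_1+a_2$ for some integers $0\le a_1,a_2\le\rho_{c-1}(s)$. Take the $2^d$ simplices $\operatorname{conv}(0,\pm e_1,\dots,\pm e_d)$, beginning with
$$\begin{aligned}T_1&=\operatorname{conv}(0,e_1,\dots,e_d),\\T_2&=\operatorname{conv}(0,-e_1,\dots,-e_c,e_{c+1},\dots,e_d),\\T_3&=\operatorname{conv}(0,e_1,\dots,e_{c-1},-e_c,e_{c+1},\dots,e_d).\end{aligned}$$
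The face $G=T_1\cap T_2$ has codimension $c$. Let $b$ be the product of the barycentric coordinates of $T_2$ that belong to vertices of $G$, and put
$$f=\omega\,b^{\rho_d+1}x_1^{a_1}x_c^{a_2}\in H_2.$$
Here $\omega=1$ if $s<\infty$, and $\omega=\exp(-\frac12x^T\Theta_2x)$ otherwise. The function $f$ is $(a-1)$-flat on $G$ and $\rho_d$-flat on its proper subfaces. Thus $(0,f)\in V_2$.

Suppose $(0,f,u)\in V_3$. Extend $u$ to an element of $\mathcal H_3$ and put $w=\partial_1^{a_1}\partial_c^{a_2}u\in H^{c/2}(\mathbb R^d)$. Consider two faces of codimension $c-1$.

- On $\operatorname{conv}(G,e_1)\subset T_1\cap T_3$ we have $\partial_c^{a_2}u=0$. Tangential differentiation gives $w=0$ there.
- On $\operatorname{conv}(G,-e_c)\subset T_2\cap T_3$ we have $\partial_1^{a_1}u=\partial_1^{a_1}f$. Tangential differentiation gives $w=\partial_1^{a_1}\partial_c^{a_2}f$ there.

The last function is continuous and equals $a_1!\,a_2!\,\omega\,b^{\rho_d+1}>0$ on the relative interior of $G$. Both faces lie in the plane spanned by $e_1,e_c,e_{c+1},\dots,e_d$, which has codimension $c-2$. The trace of $w$ on this plane is therefore in $H^1$. Yet the left side of (9), with $v_1=e_1$ and $v_2=-e_c$, diverges at $t=0$. This is a contradiction.

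### E.2 Proof of Theorem 5 (B)

Place the vertex at the origin. Let $T_j$ be the last triangle containing it, with edges in directions $v_1$ and $v_2$. Some other edge at the origin lies on a line $\{\ell=0\}$, where $\ell$ is linear and $\ell(v_1)\ell(v_2)\ne0$. This edge splits the remaining triangles at the origin into two fans.

Let $\psi$ be a smooth cut-off of small support, equal to $1$ near the origin. Put $f=\psi\ell^2$ on the fan adjacent to $v_1$, and $f=0$ on all other earlier triangles. As $\psi\ell^2$ is $1$-flat on $\{\ell=0\}$, we have $f\in V_{j-1}$.

An extension $u\in H^s$ would give $w=\partial_{v_1}\partial_{v_2}u\in H^1$. Near the origin, the trace of $w$ would be $2\ell(v_1)\ell(v_2)$ along $v_1$ and $0$ along $v_2$. This contradicts (9). ∎

## References

R. A. Adams and J. J. F. Fournier. *Sobolev Spaces*. Second edition, Academic Press, 2003.

N. Aronszajn. Theory of reproducing kernels. *Transactions of the American Mathematical Society*, 68, 1950.

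J. Bergh and J. Löfström. *Interpolation Spaces*. Springer, 1976.

C. Bernardi, M. Dauge, and Y. Maday. Polynomials in the Sobolev world. Preprint, 2007.

N. Da Costa, M. Pförtner, L. Da Costa, and P. Hennig. Sample path regularity of Gaussian processes from the covariance kernel. arXiv:2312.14886, 2023.

A. Datta, S. Banerjee, A. O. Finley, and A. E. Gelfand. Hierarchical nearest-neighbor Gaussian process models for large geostatistical datasets. *Journal of the American Statistical Association*, 111, 2016.

L. Ding, S. Mak, and C. F. J. Wu. The BdryMatérn GP: Reliable incorporation of boundary information on irregular domains for Gaussian process modeling. arXiv:2507.09178, 2025.

F. B. Gonçalves, M. O. Prates, and G. O. Roberts. Bridging theory and practice in efficient Gaussian process-based statistical modeling for large datasets. arXiv:2603.18324, 2026.

R. B. Gramacy and H. K. H. Lee. Bayesian treed Gaussian process models with an application to computer modeling. *Journal of the American Statistical Association*, 103, 2008.

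P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.

J. Hu, T. Lin, and Q. Wu. A construction of $C^r$ conforming finite element spaces in any dimension. *Foundations of Computational Mathematics*, 24, 2024a.

J. Hu, T. Lin, Q. Wu, and B. Yuan. The sharpness condition for constructing a finite element from a superspline. arXiv:2407.03680, 2024b.

H. Kim, B. K. Mallick, and C. C. Holmes. Analyzing nonstationary spatial data using piecewise Gaussian processes. *Journal of the American Statistical Association*, 100, 2005.

Y.-L. Kom Samo and S. J. Roberts. String and membrane Gaussian processes. *Journal of Machine Learning Research*, 17, 2016. arXiv:1507.06977.

F. Lindgren, H. Rue, and J. Lindström. An explicit link between Gaussian fields and Gaussian Markov random fields. *Journal of the Royal Statistical Society B*, 73, 2011.

A. Padilla-Segarra, P. Noble, O. Roustant, and É. Savin. Physics-informed, boundary-constrained Gaussian process regression for the reconstruction of fluid flow fields. arXiv:2507.17582, 2025.

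C. Park and D. Apley. Patchwork kriging for large-scale Gaussian process regression. *Journal of Machine Learning Research*, 19, 2018.

C. Parker and E. Süli. Stable lifting of polynomial traces on triangles. arXiv:2304.13074, 2023.

C. Parker and E. Süli. Stable liftings of polynomial traces on tetrahedra. arXiv:2402.15789, 2024.

M. Peruzzi, S. Banerjee, and A. O. Finley. Highly scalable Bayesian geostatistical modeling via meshed Gaussian processes on partitioned domains. *Journal of the American Statistical Association*, 117, 2022.

V. P. Pingali and D. Varolin. Bargmann–Fock extension from singular hypersurfaces. arXiv:1403.0817, 2014.

S. Reece, R. Garnett, M. Osborne, and S. Roberts. Anomaly detection and removal using non-stationary Gaussian processes. arXiv:1507.00566, 2015.

H. Ruzayqat, W. Lei, D. Bolin, G. Turkiyyah, and O. Knio. Simulation and inference of Gaussian Whittle–Matérn fields with spatially varying smoothness. arXiv:2612.05980, 2026.

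I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52, 2006.
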